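# On the generic regularity of linear generalized semi-infinite problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the genericity theorem of Stein and Still for linear generalized semi-infinite problems in $n$ variables. For all data outside the zero set of a nonzero polynomial, exactly $n$ upper level constraints are active at each local solution, and the lower level solutions are unique, nondegenerate vertices. The proof uses only the optimality conditions of linear programming and finitely many determinants. A Slater condition is needed only to transfer the result to the bilevel formulation. One clause of the original statement is false as printed: the solution is a vertex of the feasible set, but not of the projected semi-feasible set. We prove the corrected clause and give a counterexample to the printed one.

**Keywords:** Generalized semi-infinite programming, bilevel programming, genericity, nondegeneracy.

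**Mathematics Subject Classification:** 90C34, 90C31, 90C05

## 1 Introduction

The subject of this note is the linear generalized semi-infinite problem

$$\text{(LGSIP):}\quad \min_x\ F(x)=c^Tx\quad\text{s.t. } x\in M=\{x\in\mathbb R^n\mid G_l(x,y)\ge0\ \text{ for all } y\in Y(x),\ l\in J\},$$
$$\text{where}\quad Y(x)=\{y\in\mathbb R^m\mid g_i(x,y)\ge 0,\ i\in I\}.$$

Here $J=\{1,\dots,p\}$, $I=\{1,\dots,q\}$, $n,m,p,q\ge1$, and

$$G_l(x,y)=a_l^Tx+d_l^Ty-\beta_l,\qquad g_i(x,y)=A_ix+B_iy-b_i,$$

with $A_i,B_i$ the rows of matrices $A,B$. Its bilevel formulation reads

$$\text{(BL):}\quad \min_{x,y_1,\dots,y_p}\ F(x)\quad\text{s.t., for each } l\in J,\quad G_l(x,y_l)\ge0\ \text{ and } y_l \text{ solves}$$
$$Q_l(x):\quad \min_y\ G_l(x,y)\quad\text{s.t. } y\in Y(x).$$

Relaxing "$y_l$ solves $Q_l(x)$" to "$y_l\in Y(x)$" gives the *semi-feasible* polyhedron $M_{\rm sem}\subset\mathbb R^{n+pm}$. The *Slater condition* holds at $x$ if some $y$ satisfies $g_i(x,y)>0$ for all $i\in I$.

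We identify a problem with its coefficients, which range over $\mathcal P=\mathbb R^{(n+m+1)(p+q)+n}$. The subset $\mathcal P^r$ consists of the problems that satisfy the Slater condition at every $x\in M$. A subset of $\mathcal P$ (or of $\mathcal P^r$) is *generic* if it is open and its complement in $\mathcal P$ (or in $\mathcal P^r$) has measure zero.

Stein and Still [7, Theorem 3] state that generically in $\mathcal P^r$ a local solution of (BL) has exactly $n$ active upper level constraints and nondegenerate lower level vertices. Theirs is the only earlier proof we know. It combines the face structure of bilevel feasible sets, a nondegeneracy lemma adapted from [8], Rockafellar's formula for directional derivatives of value functions, and sensitivity analysis. For nonlinear problems, generic reduction results were obtained in [1] and [3]. They do not specialize to (LGSIP), since a generic set of smooth data need not contain any affine data.

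Our proof eliminates $y$ at the outset, once for each lower level basis. This leaves a finite list of affine functions of $x$, and the main observation is that suitable selections from this list are generically in general position. The theorem then comes down to a count: with fewer than $n$ active functions one can descend, and $n+1$ functions cannot vanish together. The same count excludes lower level degeneracy.

The elimination itself is not new. Identity (1) below is the objective row of the simplex tableau. Rückmann and Stein [4] describe the feasible set of linear problems by lower level duality, and Hu, Nie and Zhong [2] decompose problems with polyhedral index sets according to bases. In [7], the functions $G_l^K$ defined below appear at the end of the proof (formula (20)), and the Carathéodory step of our Lemma 2 appears in the proof of Lemma 6(b). Genericity is also obtained there from zero sets of polynomials. We assume no result of these papers.

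Section 2 contains two lemmas, and Section 3 the theorem and its proof. In Section 4 we specialize the theorem to $\mathcal P^r$ and explain where the wording of [7] has to be corrected.

## 2 Reduction to lower level bases

We use three textbook facts (for the first two see [5]).

- A feasible linear program in $\mathbb R^m$ whose objective is bounded below has a solution. At any solution, the objective gradient is a positive combination of at most $m$ gradients of active constraints (Kuhn–Tucker and Carathéodory).
- A projection of a polyhedron is closed.
- The zero set of a nonzero polynomial is closed and has measure zero.

Our first condition on the data is the following.

**(G1)** Any $m$ or fewer of the vectors $B_1^T,\dots,B_q^T,d_1,\dots,d_p$ are linearly independent.

Call a set $K\subset I$ with $|K|=m$ a *basis*. Under (G1) the equations $g_i(x,y)=0$, $i\in K$, have the unique solution $y^K(x)=B_K^{-1}(b_K-A_Kx)$, where the subscript picks the rows in $K$. Substitution gives affine functions of $x$ alone,

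$$G_l^K(x)=G_l(x,y^K(x)),\qquad g_i^K(x)=g_i(x,y^K(x))\quad (i\notin K).$$

A *selection* is a list that contains $F$ at most once, at most one function $G_l^K$ for each $l\in J$, and at most one function $g_i^K$. Different members may use different bases.

**(G2)** The members of any selection of length at most $n$ have linearly independent gradients.

**(G3)** The members of any selection of length $n+1$ have no common zero.

**Lemma 1** *Conditions (G1)–(G3) hold on a set $\mathcal V\subset\mathcal P$ that is the complement of the zero set of a nonzero polynomial. In particular, $\mathcal V$ is generic.*

PROOF. The conditions hold if finitely many determinants are nonzero: Gram determinants for (G1) and (G2), and determinants of $(n+1)\times(n+1)$ coefficient matrices for (G3). Those for (G1) are nonzero polynomials in the data. The others are rational functions whose denominators are products of factors $\det B_K$. It suffices to show that none of them vanishes identically, for then the product of all the numerators is the required polynomial.

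Fix $B$ and the $d_l$ so that (G1) holds, and take a selection of length $k\le n+1$, with $F$ listed first if it occurs. We choose the remaining data so that its members become the first $k$ of the functions $x_1,\dots,x_n,1$.

First fix $(A,b)$. If the selection contains
$$g_i^K(x)=A_ix-b_i+B_iy^K(x),$$
choose row $i$ last. Since $i\notin K$, this row does not enter $y^K$, so it can be used to make $g_i^K$ any affine function. Next, each member
$$G_l^K(x)=a_l^Tx-\beta_l+d_l^Ty^K(x)$$
can be made any affine function by the choice of $(a_l,\beta_l)$, which enters no other member. If $F$ occurs, choose $c$ so that $F(x)=x_1$. For these data the determinant equals $1$. □

The second lemma shows that a basis which is optimal at one point gives a lower bound at all points.

**Lemma 2** *Let (G1) hold and let $\bar y$ solve $Q_l(\bar x)$. Then there are a basis $K$ with $\bar y=y^K(\bar x)$ and multipliers $\lambda_i>0$ such that*

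$$G_l(x,y)=G_l^K(x)+\sum_{i\in K}\lambda_i\,g_i(x,y)\qquad\text{for all }(x,y).\tag{1}$$

*Consequently, for every $x\in\mathbb R^n$:*

*(i) $G_l(x,y)\ge G_l^K(x)$ for all $y\in Y(x)$.*

*(ii) If $y^K(x)\in Y(x)$, then $y^K(x)$ is the unique solution of $Q_l(x)$.*

PROOF. We have $d_l=\sum_{i\in K}\lambda_iB_i^T$ with $\lambda_i>0$, for a set $K$ of at most $m$ indices active at $\bar y$. By (G1), $|K|=m$, so $\bar y=y^K(\bar x)$. The function $G_l-\sum_{i\in K}\lambda_ig_i$ does not depend on $y$, and evaluating it at $y^K(x)$ gives (1). For $y\in Y(x)$ the sum in (1) is nonnegative, and it vanishes only if $y=y^K(x)$. □

## 3 Generic linear problems

A vertex of a polyhedron in $\mathbb R^k$ is *nondegenerate* if exactly $k$ of the defining inequalities are active there. Their gradients are then linearly independent (LICQ).

**Theorem 1** *For every problem in the generic set $\mathcal V$ and every local solution $\bar x$ of (LGSIP) the following holds.*

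*(a) Each $Q_l(\bar x)$ has a unique solution $\bar y_l$. It is a nondegenerate vertex of $Y(\bar x)$, and the multipliers of its active constraints are positive.*

*(b) We have $G_l(\bar x,\bar y_l)=0$ for exactly $n$ indices $l\in J$.*

*(c) The point $\bar x$ is a vertex of $M$, in the sense that near $\bar x$ the set $M$ is described by $n$ affine inequalities that are active at $\bar x$ and have linearly independent gradients. Also, $(\bar x,\bar y_1,\dots,\bar y_p)$ is a nondegenerate vertex of $M_{\rm sem}$.*

*Moreover, every problem in $\mathcal V$ has the following properties.*

*(d) If $(\bar x,\bar y_1,\dots,\bar y_p)$ is a local solution of (BL) and the Slater condition holds at $\bar x$, then $\bar x$ is a local solution of (LGSIP), so (a)–(c) apply.*

*(e) If $p<n$, then (LGSIP) has no local solution. If in addition all $Q_l(x)$ are solvable at some $x$, then $F$ is unbounded below on $M$.*

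PROOF. (a), (b) The set $\{x\mid Y(x)=\emptyset\}$ is open and contained in $M$. Since $c\ne0$ by (G2), it contains no local solution. So each $Q_l(\bar x)$ is feasible and bounded below by $0$, and has a solution $\bar y_l$. Lemma 2 shows that this solution is unique and supplies a basis $K_l$ with positive multipliers. Put $h_l=G_l^{K_l}$. Then $h_l(\bar x)=G_l(\bar x,\bar y_l)\ge0$, and by Lemma 2(i),

$$\Pi:=\{x\mid h_l(x)\ge0,\ l\in J\}\subset M.\tag{2}$$

Let $J_0=\{l\in J\mid h_l(\bar x)=0\}$. Suppose $|J_0|<n$. By (G2) there is a direction that leaves all $h_l$, $l\in J_0$, constant and decreases $F$. Small steps from $\bar x$ in this direction stay in $\Pi\subset M$, a contradiction.

So at least $n$ of the $h_l$ vanish at $\bar x$. By (G3), no further $h_l$ and no function $g_i^K$ can vanish there. The first assertion is (b). The second gives

$$g_i(\bar x,\bar y_l)=g_i^{K_l}(\bar x)>0\qquad\text{for all } l\in J,\ i\notin K_l,\tag{3}$$

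which completes the proof of (a).

(c) By (3), $y^{K_l}(x)\in Y(x)$ for $x$ near $\bar x$, so $x\in M$ implies $h_l(x)\ge0$ for all $l$. With (2), it follows that $M$ is given near $\bar x$ by $h_l\ge0$, $l\in J_0$. These $n$ functions have independent gradients by (G2).

Exactly $pm+n$ constraints of $M_{\rm sem}$ are active at $(\bar x,\bar y_1,\dots,\bar y_p)$. As equations, they say that $y_l=y^{K_l}(x)$ for $l\in J$ and $h_l(x)=0$ for $l\in J_0$, so they have no other solution.

(d) Clearly $\bar x\in M$, and the Slater condition gives $Y(x)\neq\emptyset$ near $\bar x$. For $x\in M$ near $\bar x$, each $Q_l(x)$ therefore has a solution $y^K(x)$, with a basis $K$ as in Lemma 2 that may depend on $x$ and $l$. The finitely many sets $\{x\mid y^K(x)\in Y(x)\}$ are closed, so a small neighborhood of $\bar x$ meets only those that contain $\bar x$. For $x$ in this neighborhood we get $y^K(\bar x)\in Y(\bar x)$, and hence $y^K(\bar x)=\bar y_l$ by Lemma 2(ii).

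Thus the lower level solutions tend to $\bar y_l$ as $x\to\bar x$ in $M$. Local optimality for (BL) now gives $F(x)\ge F(\bar x)$ for all $x\in M$ near $\bar x$.

(e) The first claim follows from (b). If all $Q_l(x)$ are solvable at some $x$, Lemma 2 again provides functions $h_l$ satisfying (2). By (G2), the gradients of $F,h_1,\dots,h_p$ are independent. So $F$ takes every real value on the set $\{h_1=\dots=h_p=0\}\subset M$. □

By (a), every lower level solution satisfies (LICQ) and strict complementarity, and its tangent space is $\{0\}$. Hence the reduction assumption $\mathrm{A2}_{\rm GSIP}$ of [7] holds at $\bar x$.

## 4 Relations to the original statement

The following corollary is Theorem 3 of [7], with the corrections explained after it.

**Corollary 1** *The set $\mathcal V\cap\mathcal P^r$ is generic in $\mathcal P^r$. For each of its problems, (a)–(c) hold at every local solution of (BL). If $p<n$, then neither (BL) nor (LGSIP) has a local solution, and both are unbounded unless they are infeasible.*

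PROOF. In $\mathcal P^r$ the Slater condition holds on all of $M$. So $M$ is the projection of the feasible set of (BL), and the claims about solutions follow from Theorem 1. The set $\mathcal V\cap\mathcal P^r$ is relatively open in $\mathcal P^r$, and its complement there has measure zero.

It is even open in $\mathcal P$, because a problem in $\mathcal V$ lies in $\mathcal P^r$ if and only if $B\eta>0$ for some $\eta$. Such an $\eta$ gives the Slater condition everywhere. If none exists, then $0$ lies in the convex hull of the rows of $B$, by separation. Carathéodory's theorem and (G1) give $\sum_j\omega_jB_j=0$ with $\omega_j>0$ and exactly $m+1$ indices, say $j\in K\cup\{i\}$. Then $\sum_j\omega_jg_j(x,y)=\omega_ig_i^K(x)$, which by (G2) is negative for some $x$. At this point $Y(x)=\emptyset$, so $x\in M$ and the Slater condition fails. □

The last argument shows that all index sets $Y(x)$ are unbounded for problems in $\mathcal V\cap\mathcal P^r$. Theorem 1 also covers bounded index sets.

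In [7], $\bar x$ is asserted to be a vertex of $\operatorname{pr}_xM_{\rm sem}$, the projection of $M_{\rm sem}$ to the $x$-space. This clause cannot be proved, as the next example shows.

**Example 1.** Let $n=m=p=q=1$, $F=x$, $G_1=y$ and $g_1=y-x$. Then $M=[0,\infty)$ and the solution is $\bar x=0$, but $\operatorname{pr}_xM_{\rm sem}=\mathbb R$ has no vertex. All nearby problems also lie in $\mathcal P^r$, have a solution, and satisfy $\operatorname{pr}_xM_{\rm sem}=\mathbb R$. So the printed clause fails on an open set of problems.

The argument given for this clause in [7] actually describes $M$ near $\bar x$. That description is our part (c).

The proviso "unless they are infeasible" is left implicit in [7], and it is needed. For $n=2$, $m=p=q=1$, $G_1=-y$ and $g_1=y-x_1$, the set $M$ is empty, and it remains empty under small perturbations.

Finally, the count of active constraints in [7] relies on Lemma 6(a) there, which asserts that generically *all* vertices of $M_{\rm sem}$ are nondegenerate. This fails for (BL), because the $p$ lower level problems share their constraints.

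**Example 2.** Let $n=m=1$, $p=q=2$, $g_1=y-x$, $g_2=y+x$ and $G_l=y+l$. The origin is a vertex of $M_{\rm sem}\subset\mathbb R^3$ with four active constraints. After a small perturbation the lines $g_1=0$ and $g_2=0$ still meet in a point $(x^*,y^*)$, and $(x^*,y^*,y^*)$ is again such a vertex.

Theorem 1(c) shows that generically such vertices do not occur at local solutions of (LGSIP). The shared constraints cause no difficulty in Lemma 1, since a selection contains at most one function $g_i^K$.
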